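\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Dynamic Social Interactions in Large Networks]{Dynamic Social Interactions in Large Networks:\\ An Exact Anti-Folk Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an infinite-horizon version of the binary network game of Xu (2018), with private logit shocks, state dependence, inertia and payoff externalities. Past actions are public, and strategies may depend on the whole history. Fix a discount factor below one and a bound on payoff parameters, and suppose that an explicit index $\lambda$ of interaction strength is below one. We prove that the game has exactly one Nash equilibrium on every finite network in which players have sufficiently many friends, provided that friendship is reciprocal or the weight matrix has bounded column sums. The required number of friends is not explicit, but it does not depend on the number of players. The equilibrium is stationary Markov and satisfies network decaying dependence (NDD) uniformly over time. When persistence comes from inertia alone, the threshold $\lambda=1$ is sharp for NDD. Without inertia or externalities, and with a known discount factor and bounded column sums, a static rank condition then gives identification and $\sqrt n$ inference from two steady-state waves of one network.

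\medskip
\noindent\textbf{Keywords:} Social networks, dynamic games, anti-folk theorem, equilibrium uniqueness, network decaying dependence

\noindent\textbf{JEL:} C35, C57, C62, C73
\end{abstract}

\maketitle

\section{Introduction}

Friends interact repeatedly. Xu (2018) models one round of their interaction as a Bayesian game on a large network. He shows that mild interactions give a unique equilibrium in which dependence decays with network distance, and he builds likelihood inference from a single network on these two properties. Once the same players meet again, they can reward and punish each other. Folk theorems such as that of Fudenberg, Levine and Maskin (1994) warn that uniqueness in one round may then say little. Empirical work on dynamic games usually deals with this by assuming that players use Markov strategies and that one equilibrium generates the data (Aguirregabiria and Mira, 2007; Bajari, Benkard and Levin, 2007). This paper gives conditions under which both assumptions follow from equilibrium itself.

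We let Xu's binary game be played forever, and we add state dependence, inertia and an externality of arbitrary fixed size. Every player sees every past action. Suppose that the discount factor is below one, that a dynamic version of the static contraction condition holds, and that the network is reciprocal or has bounded column sums. Our main theorem provides a number $d_0$, independent of the size of the network, such that the game has \emph{exactly one Nash equilibrium} whenever each player has at least $d_0$ friends. This equilibrium is stationary Markov and satisfies NDD. No trigger strategy, review scheme or other use of history can change the behavior of any player at any history.

The closest earlier results are the anti-folk theorems for many players of Green (1980), Sabourian (1990), Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2001); see also the bounds on incentives in Sugaya and Wolitzky (2023). We use their insight that noise prevents many players from being pivotal at once. With finitely many players, these theorems conclude that behavior is approximately nonstrategic, typically on average over players and dates. That conclusion leaves room for many equilibria, and so does not define a likelihood. Bhaskar, Mailath and Morris (2013) obtain an exact foundation for Markov behavior, using sequential moves, bounded memory and a purification refinement. We know of no earlier many-player anti-folk theorem that gives exact uniqueness in a finite population with unrestricted strategies, even for the repeated game on a complete network.

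Forward-looking local interactions are studied by Bisin, Horst and \"Ozg\"ur (2006). For stochastic games on sparse graphs, Cirant and Redaelli (2024, 2026) and Neuman and Tuschmann (2026) prove decay of influence or of correlation. Cirant, Jackson and Redaelli (2025) compare closed-loop and open-loop equilibria over a finite horizon; on regular graphs they need the degree to grow faster than $\sqrt n$. Our concern is the set of all history-dependent equilibria over an infinite horizon, at a degree that may stay bounded.

The proof cannot be local, because the theorem is false on an infinite tree. There, each player is disciplined by her friends, who are disciplined by theirs, without end. On a finite network we measure the departure from one regular Markov equilibrium in an $\ell^p$ norm. We show that the incentives such a departure can generate are a small fraction of the incentives needed to sustain it. Since this bound is proportional to the departure, however small or localized, the departure must be zero.

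Section 2 presents the model and the uniqueness and NDD theorems. Sections 3 and 4 apply them to identification and estimation, and Section 5 concludes. All proofs are in the appendices.

\section{The Model}

There are $n$ players on a commonly known network. Player $i$ gives weight $w_{ij}\ge0$ to player $j$, with $w_{ii}=0$ and $\sum_jw_{ij}\le1$. Let $W=(w_{ij})$. The leading case is $w_{ij}=1\{j\in F_i\}/Q_i$, where $F_i$ is the set of $i$'s $Q_i$ friends.

An initial profile $Y_0\in\{0,1\}^n$ is given. At each date $t\ge1$, player $i$ may revise her action with probability $\pi\in(0,1]$; otherwise she repeats it. Moves are simultaneous, and past actions are public. Her payoff at date $t$ is
\begin{equation}\label{payoff}
Y_{it}\big(\beta_i+\gamma Y_{i,t-1}+\alpha (WY_t)_i\big)+\chi (WY_t)_i+\epsilon_{it}(Y_{it}),
\end{equation}
and she discounts by $\delta\in[0,1)$. Here $\beta_i$ summarizes her covariates, $\gamma$ is state dependence and $\alpha$ is the peer effect. The externality $\chi$ has no effect on choices in a static game, but it gives patient players a reason to cooperate. With $\pi=1$ and $\gamma=\chi=0$, the stage game is Xu's binary model.

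\begin{assumption}\label{shocks}
The shocks $\epsilon_{it}(k)$ are standard type I extreme value, centered to have mean zero. Shocks and revision opportunities are independent of each other and across actions, players and dates. Each player privately observes her own before she moves.
\end{assumption}

\subsection{Nash equilibrium}

A strategy may depend on the public history and on everything the player has privately observed. Let $\Lambda(u)=1/(1+e^{-u})$. For a lagged action $k\in\{0,1\}$, define
\[
L_k(u)=\pi\log(1+e^{\gamma k+u})+(1-\pi)k(\gamma+u),\qquad g=L_1-L_0 .
\]
Thus $L_k'(u)=\pi\Lambda(\gamma k+u)+(1-\pi)k$.

Let $h$ be a public history, $z$ its last profile, and $\sigma(h)$ the vector of probabilities of action $1$. For a function $f$ of histories, $\E_hf$ is its expectation at the next history when actions are drawn independently from $\sigma(h)$. Let $\E_h^{i,k}f$ be this expectation given that $i$ plays $k$, and let $\Delta_if(h)=\E_h^{i,1}f-\E_h^{i,0}f$.

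\begin{lemma}\label{system}
Under Assumption \ref{shocks}, Nash equilibria correspond, up to null events, to bounded solutions of
\begin{equation}\label{eq}
\begin{aligned}
\sigma_i(h)&=L'_{z_i}(u_i(h)),\\
u_i(h)&=\beta_i+\alpha(W\sigma(h))_i+\delta\Delta_iV_i(h),\\
V_i(h)&=\chi(W\sigma(h))_i+\delta\E_h^{i,0}V_i+L_{z_i}(u_i(h)).
\end{aligned}
\end{equation}
In every equilibrium, every public history has positive probability.
\end{lemma}

A solution is \emph{stationary Markov} if it depends on $h$ only through $z$.

\subsection{Unique equilibrium}

Put $\kappa=\pi/4$ and $\tau=1-\pi+\pi\tanh(|\gamma|/4)$. Then $0\le L_k''\le\kappa$ and $|g'|\le\tau<1$. So $\kappa$ measures a player's responsiveness and $\tau$ her persistence.

\begin{assumption}\label{strength}
The numbers $|\beta_i|$, $|\gamma|$, $|\alpha|$ and $|\chi|$ are at most $M$, and
\[
\lambda\equiv\frac{\kappa|\alpha|}{(1-\tau)(1-\delta\tau)}\le\bar\lambda<1 .
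\]
\end{assumption}

The factor $1/(1-\tau)$ accumulates past responses, and $1/(1-\delta\tau)$ accumulates anticipated payoffs. Without persistence the condition is $|\alpha|<4$, the static threshold of Brock and Durlauf (2001). The externality $\chi$ need not be small.

\begin{assumption}\label{network}
For given $c_0\ge1$ and $d\ge1$, there are numbers $m_i>0$ such that, for all $i$ and $j$,
\[
w_{ij}\le 1/d,\qquad m_iw_{ij}\le m_j/d,\qquad \textstyle\sum_l m_lw_{lj}\le c_0m_j .
\]
\end{assumption}

In the leading case, suppose that every player who has friends has at least $d$. If friendship is reciprocal, Assumption \ref{network} holds with $m_i=\max(Q_i,1)$ and $c_0=1$, however unequal the degrees are. For a directed network it holds with $m_i=1$ if the column sums of $W$ are at most $c_0$. Clustering and diameter are unrestricted.

\begin{theorem}\label{unique}
There is a finite $d_0=d_0(\pi,\delta,M,\bar\lambda,c_0)$ with the following property. If Assumptions \ref{shocks}--\ref{network} hold with $d\ge d_0$, then for every finite $n$ and every $Y_0$ the game has exactly one Nash equilibrium. It is stationary Markov, with choice probabilities $\sigma^*(z)$.
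\end{theorem}

Rows of $W$ may sum to less than one. A reciprocal network, or one with bounded column sums, is therefore also covered when players have few friends, after dividing $W$ by $d_0$. This amounts to requiring interactions that are weaker by that factor.

\subsection{Network decaying dependence}

Let $N_{(i,\ell)}$ be the set of players reached from $i$ along at most $\ell$ links, and let $\mu_{it}=\mathbb P(Y_{it}=1\mid Y_0)$.

\begin{definition}
A class of games with common $(\gamma,\alpha,\chi,\pi,\delta)$ satisfies NDD with modulus $\xi_\ell\to0$ if $\sup_t|\mu_{it}-\mu'_{it}|\le\xi_\ell$ for any two games in the class that have the same set $N_{(i,\ell)}$, and the same weights, $\beta_j$'s and initial actions on it.
\end{definition}

The supremum over dates makes the condition cover long-run counterfactuals as well as current choices.

\begin{theorem}\label{ndd}
The games of Theorem \ref{unique} satisfy NDD with $\xi_\ell=C\rho^\ell$, where $C$ and $\rho<1$ depend only on $(\pi,\delta,M,\bar\lambda,c_0)$.
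\end{theorem}

The next result shows the roles of the threshold, the number of friends and the finiteness of the network.

\begin{proposition}\label{limits}
\emph{(i)} Let $\gamma=\chi=0$, $\alpha>0$ and $\lambda>1$. For every sufficiently large $d$, NDD fails on networks satisfying Assumption \ref{network}. If also $\pi=1$, uniqueness fails on such a network.

\emph{(ii)} For every $\delta\in(0,1)$, some game between two mutual friends has $\lambda=0$ and more than one equilibrium.

\emph{(iii)} For every $\delta\in(0,1)$, there are payoffs with $\lambda=0$ for which the game on the infinite directed $d$-ary tree has a continuum of equilibria, for every $d$.
\end{proposition}

\section{Identification}

For the econometric results, let $\pi=1$, $\chi=0$ and $\beta_i=X_i'\beta$, and let $\delta$ be known. The parameter is $\theta=(\beta',\gamma,\alpha)'$, with true value $\theta_0$. We condition on the network and the covariates. The researcher observes them and two consecutive action profiles, $z$ and $Y$.

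\begin{assumption}\label{sampling}
The $X_i$ are uniformly bounded. The parameter space $\Theta$ is compact and convex, with $\theta_0$ in its interior. Assumptions \ref{shocks}--\ref{network} hold for all $\theta\in\Theta$ and all $n$, with fixed $(M,\bar\lambda,c_0)$, $m_i=1$ and $d\ge d_0$. The profile $z$ has the stationary distribution of equilibrium play under $\theta_0$.
\end{assumption}

\begin{assumption}[Rank condition]\label{rank}
Let $Z_i=(X_i',z_i,(W\sigma^*(z;\theta_0))_i)'$. The smallest eigenvalue of $n^{-1}\sum_i\E[Z_iZ_i']$ is bounded away from zero for large $n$.
\end{assumption}

This is Xu's linear-index rank condition, averaged over players, with the lagged action added to the regressors. It involves no continuation values.

\begin{theorem}\label{ident}
Under Assumptions \ref{sampling} and \ref{rank}, there is $c_1>0$ such that, for all large $n$ and all $\theta\in\Theta$,
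\[
\frac1n\sum_i\E\big(\sigma_i^*(z;\theta)-\sigma_i^*(z;\theta_0)\big)^2\ge c_1|\theta-\theta_0|^2 .
\]
\end{theorem}

\section{Estimation}

By Theorem \ref{unique}, the conditional likelihood requires no selection rule. Writing $\sigma_i^*=\sigma_i^*(z;\theta)$, let
\[
\hat L(\theta)=\frac1n\sum_i\big[Y_i\log\sigma_i^*+(1-Y_i)\log(1-\sigma_i^*)\big],\qquad
J_n(\theta)=\frac1n\sum_i\frac{\partial_\theta\sigma_i^*\,\partial_{\theta'}\sigma_i^*}{\sigma_i^*(1-\sigma_i^*)} .
\]

\begin{theorem}\label{mle}
Suppose that Assumptions \ref{sampling} and \ref{rank} hold and that $\hat L(\hat\theta)\ge\max_\Theta\hat L-o_p(1/n)$. With probability approaching one, the eigenvalues of $J_n(\hat\theta)$ are bounded away from zero and infinity. Moreover,
\[
\sqrt n\,J_n(\hat\theta)^{1/2}(\hat\theta-\theta_0)\overset{d}{\to}N(0,I).
\]
\end{theorem}

Degrees may grow with $n$, as long as the rank condition holds. By Theorem \ref{ndd}, the result also covers Xu's approximated likelihood, which replaces $\sigma_i^*$ by its value in the game on $N_{(i,\ell)}$, when $\ell$ is a large multiple of $\log n$. We do not study the cost of solving those games.

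\section{Conclusion}

Under Assumptions \ref{shocks}--\ref{network} and with enough friends, forward-looking network games keep the two properties that support inference in the static model. The equilibrium is unique among all strategies, and dependence decays with distance. The main limitation is that we give no usable numerical value of $d_0$, and the value implied by the proof grows rapidly as $\delta\to1$. Its true order, the exact threshold when $\gamma\ne0$, and the case of more than two actions are not settled here.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. \emph{Econometrica} 75.

Al-Najjar, N. and R. Smorodinsky (2001). Large nonanonymous repeated games. \emph{Games and Economic Behavior} 37.

Bajari, P., C. L. Benkard and J. Levin (2007). Estimating dynamic models of imperfect competition. \emph{Econometrica} 75.

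Bartlett, P. and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research} 3.

Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Bhaskar, V., G. Mailath and S. Morris (2013). A foundation for Markov equilibria in sequential games with finite social memory. \emph{Review of Economic Studies} 80.

Bisin, A., U. Horst and O. \"Ozg\"ur (2006). Rational expectations equilibria of economies with local interactions. \emph{Journal of Economic Theory} 127.

Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68.

Cirant, M., J. Jackson and D. F. Redaelli (2025). A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526.

Cirant, M. and D. F. Redaelli (2024). Some remarks on linear-quadratic closed-loop games with many players. arXiv:2401.06534.

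Cirant, M. and D. F. Redaelli (2026). On the unimportance of distant players in sparse stochastic differential network games. arXiv:2604.27157.

Fudenberg, D., D. Levine and E. Maskin (1994). The folk theorem with imperfect public information. \emph{Econometrica} 62.

Fudenberg, D., D. Levine and W. Pesendorfer (1998). When are nonanonymous players negligible? \emph{Journal of Economic Theory} 79.

Green, E. (1980). Noncooperative price taking in large dynamic markets. \emph{Journal of Economic Theory} 22.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Neuman, E. and S. Tuschmann (2026). Stochastic games on large sparse graphs. arXiv:2602.15557.

Sabourian, H. (1990). Anonymous repeated games with a large number of players and random outcomes. \emph{Journal of Economic Theory} 51.

Sugaya, T. and A. Wolitzky (2023). Monitoring versus discounting in repeated games. \emph{Econometrica} 91.

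Xu, H. (2018). Social interactions in large networks: a game theoretic approach. \emph{International Economic Review} 59. arXiv:1610.08903.
\par}

\appendix

\section{Uniqueness and decay of dependence}

In Appendices A and C, constants depend only on $(\pi,\delta,M,\bar\lambda,c_0)$, and $C$ may change from line to line. Absolute values and inequalities for vectors and matrices are entrywise, and $e_j$ is the $j$th unit vector.

A function $f$ on $\{0,1\}^n$ is identified with its multilinear extension. Thus $f(\sigma)$ is its mean under independent actions, and $\partial_jf$ is its difference in coordinate $j$. Let $\|f\|$ be its maximum modulus on the cube.

\subsection{Proof of Lemma \ref{system}}
For any strategy profile, the joint law of a public history and the private histories factors across players. Given $h$ and $i$'s private information, the others therefore act independently, with probabilities $\sigma_j(h)$ that do not depend on $i$'s strategy. Define $\sigma_j(h)$ arbitrarily if $j$'s own strategy excludes $h$.

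So $i$ faces a discounted Markov decision problem with state $h$ and i.i.d.\ private signals. Its value before she sees the current signals is bounded by a constant. By the logit formula, its Bellman equation is given by the last two lines of \eqref{eq}. At each history that is reached, an optimal strategy almost surely takes the maximizing action, which is almost surely unique. This gives the first line of \eqref{eq}, with $\sigma_i(h)\in[\underline\sigma,1-\underline\sigma]$ for a constant $\underline\sigma>0$. By induction every history is reached. Conversely, a bounded solution of \eqref{eq} solves every player's Bellman equation. \qed

\subsection{A regular Markov equilibrium}
For a function $V_i$ of $z$, write $V_i=A_i+z_iB_i$ with $A_i$ and $B_i$ free of $z_i$, and put
\[
H_i=\alpha(Wz)_i+\delta B_i,\qquad K_i=\chi(Wz)_i+\delta A_i .
\]
One step of backward induction sends $V$ to $V^+$, where
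\begin{equation}\label{step}
\sigma_i(z)=L'_{z_i}(u_i(z)),\quad u_i(z)=\beta_i+H_i(\sigma(z)),\quad V_i^+(z)=K_i(\sigma(z))+L_{z_i}(u_i(z)).
\end{equation}
Fixed points are stationary Markov solutions of \eqref{eq}.

For a small constant $\nu$, chosen in Appendix C, let
\[
c=1-\nu,\quad b=\frac{(1+\bar\lambda)(1-\tau)}{2\kappa},\quad G=\sum_{k\ge0}\frac{W^k}{(1+\nu)^{k}},\quad \Omega=\{\omega\ge0:W\omega\le(1+\nu)\omega\}.
\]
The choice ensures $\tau+\kappa b\le c$. We have $G\ge I$ and $WG=(1+\nu)(G-I)$, so $Gx\in\Omega$ for $x\ge0$. The row sums of $G$ are at most $2/\nu$. All entries of $W^k$, $k\ge1$, are at most $1/d$. Hence the entries of $G-I$ are at most $1/(\nu d)$, and those of $G^2-I$ are at most $C/d$. Let $\tilde G$ be $G$ with its diagonal entries replaced by $1/d$.

\begin{lemma}\label{regular}
If $d$ exceeds a constant, there is a stationary Markov solution $(\sigma^*,u^*,V^*)$ whose functions $A,B,H,K$ satisfy:
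\begin{itemize}
\item[(a)] $\sum_j\|\partial_jf\|\omega_j\le b\,\omega_i$ for $f\in\{u_i^*,H_i\}$ and $\omega\in\Omega$;
\item[(b)] $\|\partial_ju_i^*\|\le C\tilde G_{ij}$, and $\|\partial_jf\|+\sum_l\|\partial_l\partial_jf\|\le C\tilde G_{ij}$ for $f\in\{H_i,K_i\}$;
\item[(c)] $\|B_i-g(u_i^*)\|+\|A_i-K_i(\sigma^*)-L_0(u_i^*)\|\le C/d$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{analytic}
There is a constant $\varrho>0$ such that the following holds if $d$ exceeds a constant. Iterating \eqref{step} $T$ times from $V=0$ defines unique probabilities $\mu_{it}^T$, $t\le T$. They extend holomorphically, with modulus at most $C$, to all complex $((\beta_i),\gamma,\alpha,\chi)$ within maximum distance $\varrho$ of the given real values.
\end{lemma}

Both lemmas are proved in Appendix C. Put $\Pi_{jl}=\tau1\{j=l\}+\kappa\|\partial_lu_j^*\|$. By (a), $\Pi\omega\le c\,\omega$ on $\Omega$. Taking $\omega=Ge_l$ gives
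\begin{equation}\label{Pi}
|\sigma^*(z)-\sigma^*(z')|\le\Pi|z-z'|,\qquad \Pi^k\le c^kG .
\end{equation}

Let $\mathcal Pf=f(\sigma^*(\cdot))$ be the transition operator. If $\|\partial_jf\|\le x_j$ for all $j$, then $\|\partial_j\mathcal P^kf\|\le c^k(x'G)_j$. Decompose the variance into martingale increments over dates, and apply the Efron--Stein inequality at each date. For the $\sigma^*$-chain $(z_t^*)$ started from a product law, this yields
\begin{equation}\label{var}
\operatorname{Var}f(z_t^*)\le C\sum_j(x'G)_j^2 .
\end{equation}
Letting $t\to\infty$ gives the same bound under the stationary law.

\subsection{Proof of Theorem \ref{unique}}
Let $\|x\|_q=(\sum_im_i|x_i|^q)^{1/q}$. Jensen's inequality gives $\|Wx\|_q\le c_0^{1/q}\|x\|_q$. Fix a constant $p\ge2$ with
\begin{equation}\label{p}
c_0^{2/p}<1+\nu,\qquad \delta\underline\sigma^{-1/p}<1 .
\end{equation}
Then $G$ has norm at most $C$ for $q=p$ and for $q=p/2$. Hence
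\[
\|x\|_*=\inf\{\|\omega\|_p:\omega\in\Omega,\ \omega\ge|x|\}
\]
is a monotone norm with $\|x\|_p\le\|x\|_*\le C\|x\|_p$.

Take any equilibrium $(\sigma,u,V)$, and let
\[
a(h)=\sigma(h)-\sigma^*(z),\qquad \mathsf A=\sup_h\|a(h)\|_* .
\]
Since $n$ is finite, so is $\mathsf A$. We must show that $\mathsf A=0$.

\medskip\noindent\emph{Step 1: departures require incentives.}
Put $\phi_i(h)=H_i(\sigma(h))-H_i(\sigma^*(z))$ and $\psi_i(h)=K_i(\sigma(h))-K_i(\sigma^*(z))$. By contraction, there are unique bounded functions of histories satisfying
\begin{equation}\label{ghost}
\begin{aligned}
v_i&=\phi_i+\delta\E_h\hat B_i,\qquad \hat B_i=g(u_i^*+v_i)-g(u_i^*),\\
\hat A_i&=\psi_i+\delta\E_h\hat A_i+L_0(u_i^*+v_i)-L_0(u_i^*).
\end{aligned}
\end{equation}
They describe how $i$ would respond to the departure if she believed that she could not influence it. Her incentive to influence it is measured by
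\[
I_i(h)=|\Delta_i\hat A_i(h)|+|\Delta_i\hat B_i(h)|\le C,\qquad \mathsf I=\sup_h\|I(h)\|_p .
\]

Let $D_i=V_i-V_i^*$. At a given history, the map
\[
\mathcal M(x_0,x_1)=\psi_i+\delta x_0+L_{z_i}\big(u_i^*+\phi_i+\delta(x_1-x_0)\big)-L_{z_i}(u_i^*)
\]
is $\delta$-Lipschitz in the maximum norm. By \eqref{eq} and \eqref{ghost}, we have $u_i=u_i^*+\phi_i+\delta\Delta_iD_i$ and
\[
D_i=\mathcal M(\E_h^{i,0}D_i,\E_h^{i,1}D_i),\qquad
\hat A_i+z_i\hat B_i=\mathcal M(\E_h\hat A_i,\E_h\hat A_i+\E_h\hat B_i).
\]
Put $\tilde D_i=D_i-\hat A_i-z_i\hat B_i$. Since $|\E_h^{i,k}f-\E_hf|\le|\Delta_if|$, the two arguments of $\mathcal M$ differ by at most $\max_k|\E_h^{i,k}\tilde D_i|+I_i$. Thus $|\tilde D_i|$ is at most $\delta$ times this quantity, and $|u_i-u_i^*-v_i|$ is at most twice it. Also $|\E_h^{i,k}\tilde D_i|^p\le\underline\sigma^{-1}\E_h|\tilde D_i|^p$. Summing over players,
\[
\sup_h\|\tilde D\|_p\le\delta\underline\sigma^{-1/p}\sup_h\|\tilde D\|_p+\mathsf I .
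\]
By \eqref{p}, it follows that $\sup_h\|u-u^*-v\|_p\le C\mathsf I$.

Lemma \ref{regular}(a) gives $\|\phi\|_*\le b\mathsf A$, so $\sup_h\|v\|_*\le b\mathsf A/(1-\delta\tau)$. Finally, $|a|\le\kappa|u-u^*|$ and $\kappa b/(1-\delta\tau)\le(1+\bar\lambda)/2<1$. Therefore
\begin{equation}\label{need}
\mathsf A\le C\,\mathsf I .
\end{equation}

\medskip\noindent\emph{Step 2: exposure to the departure.}
Fix $h$. Let $h_1,h_2,\dots$ be the histories that follow it, with last profiles $z_1,z_2,\dots$. Write $a_t=a(h_t)$, and similarly for other functions. The scores
\[
S_i=\frac{z_{i1}-\sigma_i(h)}{\sigma_i(h)(1-\sigma_i(h))}
\]
are independent, centered and bounded by $1/\underline\sigma$, and $\Delta_if(h)=\E[S_if(h_1)]$.

Generate $z_{j,t+1}=1\{U_{jt}\le\sigma_j(h_t)\}$ from independent uniform variables. From a starting point $z_1^*$ chosen below, generate a shadow path $z^*_{j,t+1}=1\{U_{jt}\le\sigma_j^*(z_t^*)\}$ with the same variables. By \eqref{Pi} and induction,
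\begin{equation}\label{shadow}
\E|\sigma(h_t)-\sigma^*(z_t^*)|=\E|z_{t+1}-z_{t+1}^*|\le G\Big(\E|z_1-z_1^*|+\sum_{s\le t}\E|a_s|\Big).
\end{equation}
Define the deterministic vector of exposures
\[
x=G^3\sum_{t\ge1}\Big(\frac{1+\delta}2\Big)^t\,\E(|a_t|+|v_t|).
\]
Then $\|x\|_p\le C\mathsf A$. Fix $\varepsilon\in(0,1)$; the constants below do not depend on it.

\medskip\noindent\emph{Step 3: players with $x_i\le\varepsilon$.}
Let $g_{it}$ and $l_{it}$ be the averages of $g'$ and $L_0'$ on the segment from $u_i^*(z_t)$ to $u_i^*(z_t)+v_{it}$. Iterating \eqref{ghost} gives
\begin{align*}
\hat B_i(h_1)&=\sum_t\delta^{t-1}\E\big[g_{i1}\cdots g_{it}\,\phi_{it}\mid h_1\big],\\
\hat A_i(h_1)&=\sum_t\delta^{t-1}\E\Big[\psi_{it}+\phi_{it}\sum_{s\le t}l_{is}\,g_{i,s+1}\cdots g_{it}\Bigm| h_1\Big].
\end{align*}
Write $\phi_{it}$ and $\psi_{it}$ as inner products of $a_t$ with the average gradients of $H_i$ and $K_i$ between $\sigma^*(z_t)$ and $\sigma(h_t)$. Each of $\Delta_i\hat A_i(h)$ and $\Delta_i\hat B_i(h)$ then takes the form
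\begin{equation}\label{linear}
\sum_t\delta^{t-1}\E\Big[S_i\sum_{j\ne i}\Gamma_{ijt}\,a_{jt}\Big],\qquad |\Gamma_{ijt}|\le Ct\,G_{ij}.
\end{equation}

To separate the coefficients from the scores, draw an independent set $\mathcal N$ containing each player independently with probability $\varepsilon$. Let $z_1^*$ equal $z_1$ outside $\mathcal N$ and $0$ on $\mathcal N$. Define $\Gamma^*_{ijt}$ like $\Gamma_{ijt}$, but with all derivatives evaluated at $u_i^*(z_s^*)$ and $\sigma^*(z_t^*)$. It obeys the same bound. By Lemma \ref{regular}(b) and \eqref{Pi},
\[
\sum_j|\Gamma_{ijt}-\Gamma^*_{ijt}|\le Ct\sum_{s\le t}\Big(|v_s|+\tilde GG\big(|a_s|+|z_s-z_s^*|\big)\Big)_i .
\]
Given $i\in\mathcal N$, the bound \eqref{shadow} holds with $\E|z_1-z_1^*|\le\varepsilon\one+e_i$. Since $(\tilde GG^2)_{ii}\le C/d$, we get
\begin{equation}\label{coef}
\sum_tt\,\delta^{t-1}\E\Big[\sum_j|\Gamma_{ijt}-\Gamma_{ijt}^*|\Bigm| i\in\mathcal N\Big]\le C(x_i+\varepsilon+1/d).
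\end{equation}

Replacing $S_i$ by $\tilde S_i=S_i1\{i\in\mathcal N\}/\varepsilon$ leaves \eqref{linear} unchanged. Split the result as $\Xi_i+\Xi_i'$, using $\Gamma^*$ and $\Gamma-\Gamma^*$ respectively. If $x_i\le\varepsilon$, the Cauchy--Schwarz inequality and \eqref{coef} give
\[
|\Xi_i'|\le C(\varepsilon+1/d)^{1/2}\Big(\sum_t\delta^{t-1}\sum_jG_{ij}\,\E a_{jt}^2\Big)^{1/2}.
\]
As a vector in $i$, the last factor has $p$-norm at most $C\mathsf A$, because $G$ is bounded for the exponent $p/2$.

For $\Xi$, let $q=p/(p-1)\le2$ and take $\varphi$ with $\|\varphi\|_q=1$. Since $\|a_t\|_p\le\mathsf A$ at every history, H\"older's inequality gives
\[
\sum_im_i\varphi_i\Xi_i\le\mathsf A\sum_t\delta^{t-1}\Big(\sum_jm_j\,\E\Big|\sum_{i\ne j}\frac{m_i}{m_j}\varphi_i\tilde S_i\Gamma_{ijt}^*\Big|^q\Big)^{1/q}.
\]
Condition on $\mathcal N$, on $z_1$ outside $\mathcal N$, and on all the $U_{jt}$. This fixes $\Gamma^*$, while the $\tilde S_i$ remain independent and centered. Bound the $q$th moment by the second moment, and then the $\ell^2$ norm by the $\ell^q$ norm. The expression in large parentheses is at most
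\[
(Ct/\varepsilon)^q\sum_im_i|\varphi_i|^q\sum_{j\ne i}G_{ij}^q(m_i/m_j)^{q-1}.
\]
Assumption \ref{network} gives $m_i(W^k)_{ij}\le c_0^{k-1}m_j/d$ for $k\ge1$. By Minkowski's inequality and \eqref{p},
\[
\Big(\sum_{j\ne i}G_{ij}^q(m_i/m_j)^{q-1}\Big)^{1/q}\le\sum_{k\ge1}(1+\nu)^{-k}(c_0^{k-1}/d)^{1/p}\le Cd^{-1/p}.
\]
By duality, $\|\Xi\|_p\le C\varepsilon^{-1}d^{-1/p}\mathsf A$. Altogether,
\begin{equation}\label{low}
\Big(\sum_{i:\,x_i\le\varepsilon}m_iI_i(h)^p\Big)^{1/p}\le C\big[(\varepsilon+1/d)^{1/2}+\varepsilon^{-1}d^{-1/p}\big]\mathsf A .
\end{equation}

\medskip\noindent\emph{Step 4: players with $x_i>\varepsilon$.}
Let $\mathcal H=\{i:x_i>\varepsilon\}$ and $\mathcal J=\{j:x_j>\varepsilon^{p+1}\}$. Their total weights satisfy
\[
m(\mathcal H)\le C\mathsf A^p\varepsilon^{-p},\qquad m(\mathcal J)\le C\mathsf A^p\varepsilon^{-p(p+1)}.
\]
Now start the shadow path at $z_1^*=z_1$, and put
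\[
f_{it}=\sum_{j\in\mathcal J}w_{ij}\sigma_j(h_t)+\E\sum_{j\notin\mathcal J}w_{ij}\sigma_j^*(z_t^*).
\]
The sum under the expectation has differences bounded by the $i$th row of $WG$. By \eqref{var}, its variance is at most $C/d$. Together with \eqref{shadow}, this gives
\begin{equation}\label{field}
\sum_tt\,\delta^{t-1}\E|(W\sigma(h_t))_i-f_{it}|\le C(\varepsilon^{p+1}+d^{-1/2}).
\end{equation}

Define bounded functions of $h_t$ by
\begin{equation}\label{tilde}
\tilde u_{it}=\beta_i+\alpha f_{it}+\delta\E_{h_t}g(\tilde u_{i,t+1}),\qquad
\tilde A_{it}=\chi f_{it}+L_0(\tilde u_{it})+\delta\E_{h_t}\tilde A_{i,t+1}.
\end{equation}
By \eqref{ghost} and Lemma \ref{regular}(c), the pair $(u_i^*+v_i,A_i+\hat A_i)$ solves these equations with $(W\sigma(h_t))_i$ in place of $f_{it}$, up to errors of size $C/d$. Subtracting and iterating shows that the $L^1$ distance between the two pairs at $t=1$ obeys the bound in \eqref{field}. Moreover, $\Delta_iA_i=0$ and $|\Delta_ig(u_i^*)|\le C/d$. Hence
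\begin{equation}\label{reduce}
I_i(h)\le|\E S_i\tilde A_{i1}|+|\E S_ig(\tilde u_{i1})|+C(\varepsilon^{p+1}+d^{-1/2}).
\end{equation}

For a vector function $F$ of the finitely many histories $h_t$, let
\[
\mathcal R(F)=\E\max_{h_t}\sum_{i\in\mathcal H}\varsigma_im_iF_i(h_t),
\]
where the $\varsigma_i$ are independent uniform signs. This is a seminorm that vanishes on constant vectors, and conditional expectation does not increase it. The contraction principle states that applying a $1$-Lipschitz function to each coordinate does not increase it either (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). Assumption \ref{network} gives
\[
\mathcal R(f_t)\le\sum_{j\in\mathcal J}\Big(\sum_im_i^2w_{ij}^2\Big)^{1/2}\le m(\mathcal J)\sqrt{c_0/d}.
\]
We pass this bound through \eqref{tilde} one date at a time, as Bartlett and Mendelson (2002) do for the layers of a neural network. Since $g$ and $L_0$ are $1$-Lipschitz,
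\[
\mathcal R(\tilde u_t)\le|\alpha|\mathcal R(f_t)+\delta\mathcal R(\tilde u_{t+1}),\qquad
\mathcal R(\tilde A_t)\le|\chi|\mathcal R(f_t)+\mathcal R(\tilde u_t)+\delta\mathcal R(\tilde A_{t+1}).
\]
Both sequences are bounded, so both are at most $Cm(\mathcal J)d^{-1/2}$.

For a function $F$ of $h_1$ and suitable fixed signs,
\[
\sum_{i\in\mathcal H}m_i|\E S_iF_i|\le\E\max_{h_1'}\sum_{i\in\mathcal H}\pm S_im_iF_i(h_1')\le\mathcal R(F)/\underline\sigma .
\]
The last step holds because the maximum is convex in the independent variables $\pm S_i$, each of which is dominated in convex order by $\varsigma_i/\underline\sigma$. Sum \eqref{reduce} over $\mathcal H$, and use $I_i^p\le CI_i$, to get
\begin{equation}\label{high}
\sum_{i\in\mathcal H}m_iI_i(h)^p\le C\big[\varepsilon+\varepsilon^{-p(p+1)}d^{-1/2}\big]\mathsf A^p .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
The bounds \eqref{low} and \eqref{high} hold for every $h$. Choose $\varepsilon$ small and then $d_0$ large. With \eqref{need}, they give $\mathsf A\le\mathsf A/2$. Thus $\sigma=\sigma^*$ at every history, and $u=u^*$ because $L_k'$ is strictly increasing. \qed

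\subsection{Proof of Theorem \ref{ndd}}
Every subsequential limit of the finite-horizon solutions is a bounded solution of \eqref{eq}. By Theorem \ref{unique}, $\mu_{it}^T\to\mu_{it}$. It therefore suffices to prove the bound for finite $T$. We deduce locality from analyticity, in the manner of Barvinok (2016).

Replace $(\alpha,\chi)$ by $(s\alpha,s\chi)$, which is the same as replacing $W$ by $sW$. By Lemma \ref{analytic}, $\mu_{it}^T$ is holomorphic and bounded by $C$ for $s$ in a fixed bounded convex neighborhood of $[0,1]$.

Near $W=0$, the implicit function theorem expands $\mu_{it}^T$ as a power series in the individual weights. To find the coefficient of a monomial, set all other weights to zero. The players then reachable from $i$ form a closed subsystem of \eqref{step}. So the coefficient vanishes unless all links of the monomial are reachable from $i$ through its own links, and it depends only on the players they touch. A contributing monomial of degree at most $\ell$ thus involves only $N_{(i,\ell)}$.

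The difference between the two games therefore has a zero of order at least $\ell+1$ at $s=0$. Map the neighborhood conformally onto the unit disc, fixing $0$, and let $\rho$ be the modulus of the image of $1$. Schwarz's lemma bounds the difference at $s=1$ by $2C\rho^{\ell+1}$. \qed

\subsection{Proof of Proposition \ref{limits}}
(i) Take a $d$-ary tree of depth $\ell+1$ in which each player gives weight $1/d$ to each child, and let $Y_0=0$. Let $\beta_i=-\alpha/2$ at internal nodes. At the leaves, let $\beta_i=\alpha/2$ in one game and $-\alpha/2$ in the other.

Here $g(u)=\tau u$ and $4\lambda=\alpha/(1-\delta\tau)$. By induction from the leaves, the equilibrium is unique, each player's behavior depends only on her own subtree, and
\[
u_{it}=\sum_{k\ge0}(\delta\tau)^k\,\E[\beta_i+\alpha(WY_{t+k})_i\mid Y_{t-1}].
\]
At an internal node this is an average of $d$ independent terms, each with range at most $4\lambda$. Let $x_k=\liminf_t\mu_{it}-1/2$ at height $k$. From $\mu_{it}=\tau\mu_{i,t-1}+\pi\E\Lambda(u_{it})$ we obtain
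\[
x_{k+1}\ge\Lambda(4\lambda x_k)-\tfrac12-\lambda/(2\sqrt d).
\]
In the first game $x_0=\Lambda(2\lambda)-1/2>0$. Since $\lambda>1$, some $x^*\in(0,x_0)$ satisfies $\Lambda(4\lambda x^*)-1/2>x^*$. For large $d$, it follows that $x_k\ge x^*$ for all $k$. Symmetrically, $\limsup_t\mu_{it}\le1/2-x^*$ in the second game. So NDD fails at the root.

If $\pi=1$, then $\alpha>4$. On the complete network with $d+1$ players and $\beta_i=-\alpha/2$, each of the three roots of $\sigma=\Lambda(\alpha(\sigma-1/2))$ can be played forever.

(ii) Let $\pi=1$, $\alpha=\gamma=0$ and $\beta_i=-3$, and let $\sigma_-<\sigma_+$ be roots of $\sigma=\Lambda(6\sigma-3)$. Both players use $\sigma_+$ after the profile $(1,1)$ and $\sigma_-$ otherwise. Define $V_\pm=\chi\sigma_\pm+\delta V_-+L_0(6\sigma_\pm-3)$, and choose $\chi$ so that $\delta(V_+-V_-)=6$. Then \eqref{eq} holds. The constant probability $\Lambda(-3)$ is another equilibrium.

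(iii) Let $\pi=1$, $\beta_i=\alpha=\gamma=0$ and $\chi=5/\delta$. Give the root any constant probability in $[1/4,3/4]$, and start all other players at $1/2$. Let each child $j$ of $i$ use
\[
\sigma_{j,t+1}=\tfrac12+Y_{it}\Lambda^{-1}(\sigma_{it})/5\in[1/4,3/4].
\]
The action $Y_{it}$ affects $i$'s future payoffs only through her children's probabilities at $t+1$. Her gain from action $1$ is therefore $\Lambda^{-1}(\sigma_{it})$, so $\sigma_{it}$ is her best response. \qed

\section{Identification and asymptotic properties}

Constants may now also depend on $\Theta$ and on the bound for the covariates. Apply Lemma \ref{analytic} with $t=1$, and let $T\to\infty$. Montel's theorem and Cauchy's estimates show that $\sigma_i^*(z;\cdot)$ has derivatives of orders one to three bounded uniformly in $i$, $z$ and $n$.

\subsection{Proof of Theorem \ref{ident}}
Let $a=|\sigma^*(z;\theta)-\sigma^*(z;\theta_0)|$ and $D=V^*(z;\theta)-V^*(z;\theta_0)$. Take all expectations under $\theta_0$, and put $N(f)=(n^{-1}\sum_i\E|f_i|^p)^{1/p}$. Stationarity gives $N((\E_z^{i,k}D_i)_i)\le\underline\sigma^{-1/p}N(D)$.

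With $\pi=1$ and $\chi=0$, we have $V_i^*=\delta A_i(\sigma^*)-\log(1-\sigma_i^*)$. Subtract these identities at the two parameter values, and use Lemma \ref{regular}(b):
\[
|D_i|\le\delta|\E_z^{i,0}D_i|+C(Ga)_i .
\]
By \eqref{p}, $N(D)\le CN(a)$. Doing the same with $\Lambda^{-1}(\sigma_i^*)=X_i'\beta+\gamma z_i+H_i(\sigma^*)$ gives
\[
|Z_i'(\theta-\theta_0)|\le\delta|\Delta_iD_i|+C(Ga)_i .
\]
By Assumption \ref{rank} and $p\ge2$, $N(a)$ is therefore at least a positive constant times $|\theta-\theta_0|$. Since $a_i\le C|\theta-\theta_0|$, we also have $N(a)^p\le C|\theta-\theta_0|^{p-2}n^{-1}\sum_i\E a_i^2$. The claim follows. \qed

\subsection{Proof of Theorem \ref{mle}}
Let $q_n(z;\theta)=n^{-1}\sum_ia_i^2$. By \eqref{Pi} and \eqref{var},
\[
\operatorname{Var}q_n\le C\sum_j\Big(\frac1n\sum_i(G^2)_{ij}\Big)^2\le C\max_j n^{-1/p}\|G^2e_j\|_p\le Cn^{-1/p}.
\]
As $q_n$ is uniformly Lipschitz in $\theta$, Theorem \ref{ident} gives $q_n\ge c_1|\theta-\theta_0|^2-o_p(1)$ uniformly on $\Theta$.

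Given $z$, the terms of $\hat L$ are independent, bounded and uniformly Lipschitz. So $\hat L-\E[\hat L\mid z]=o_p(1)$ uniformly. Pinsker's inequality gives $\E[\hat L(\theta_0)-\hat L(\theta)\mid z]\ge2q_n$, and consistency follows.

For unit vectors $y$ and a fixed small $t>0$, we have $q_n(z;\theta_0+ty)\le t^2y'J_n(\theta_0)y+Ct^3$. Hence the smallest eigenvalue of $J_n(\theta_0)$ exceeds $c_1/2$ with probability approaching one. The largest is bounded.

Given $z$, the score at $\theta_0$ is an average of independent, bounded, centered vectors, with variance $J_n(\theta_0)/n$. The Hessian equals $-J_n(\theta_0)+o_p(1)$ uniformly on shrinking neighborhoods of $\theta_0$. A quadratic expansion yields
\[
\sqrt n(\hat\theta-\theta_0)=J_n(\theta_0)^{-1}\sqrt n\,\partial_\theta\hat L(\theta_0)+o_p(1).
\]
Lyapunov's theorem, applied conditionally on $z$, and $J_n(\hat\theta)=J_n(\theta_0)+o_p(1)$ complete the proof. \qed

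\section{Auxiliary lemmas}

We use the classical method of majorants. For $f:\{0,1\}^n\to\mathbb C$, let
\[
\Phi_f(\zeta)=\sum_{S\ne\emptyset}\|\partial_Sf\|\prod_{j\in S}\zeta_j,\qquad \partial_S=\prod_{j\in S}\partial_j .
\]
Write $\preceq$ for coefficientwise domination of power series.

\begin{lemma}\label{chain}
Let $f_1,\dots,f_k$ take values in convex sets. Let $\Gamma$ be holomorphic near the product of these sets, with $|\partial^\mu\Gamma|\le c_\mu$ on it for each multi-index $\mu$. Then
\[
\Phi_{\Gamma(f_1,\dots,f_k)}\preceq\sum_{\mu\ne0}\frac{c_\mu}{\mu!}\prod_l\Phi_{f_l}^{\mu_l}.
\]
\end{lemma}

\begin{proof}
A mixed difference over $S$ is the integral over $[0,1]^S$ of the mixed derivative of $\Gamma$ composed with the multilinear extensions. The chain rule writes this derivative as a sum over partitions of $S$, with a label $l$ on each block. Bounding each term gives the coefficient of $\prod_{j\in S}\zeta_j$ on the right.
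\end{proof}

\subsection{Proof of Lemmas \ref{regular} and \ref{analytic}}
The numbers $\tau$ and $b$ refer to the given real parameters. We have $b\le4$. Assumption \ref{strength} gives $\tau+\kappa b<1$ and $|\alpha|+\delta\tau b<b$, with uniform margins. Fix $\nu<1/4$ so small that
\begin{equation}\label{nu}
\tau+2\nu+(1+2\nu)(\kappa+2\nu)b\le c,\qquad (1+\nu)|\alpha|+\delta(\tau+\nu)b\le b-\nu .
\end{equation}
Put $b'=(2M+2+2b)/\nu$. We then choose, in this order, $\eta$ small, $R$ large, $\varrho$ small and $d$ large. Let $\iota=\nu\eta$ and $R'=(1+\nu)R$. From here on, the parameters may be complex, within $\varrho$ of the real ones.

Let $[f]_{i,R}$ be the least number such that
\[
\sum_j\omega_j\,\partial_j\Phi_f(\eta\one+r)\le[f]_{i,R}\,(\omega_i+s),\qquad s=\frac\nu R\sum_jr_j\omega_j,
\]
for all $\omega\in\Omega$ and all $r\ge0$ with $\sum_jr_j\le R$. Define $[f]_{i,R'}$ with the same $s$ but with $\sum_jr_j\le R'$. Composition will enlarge the radius from $R$ to $R'$. This gain pays for the difference in $z_i$ taken at each step of backward induction.

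If $f$ is free of $z_i$, $[f]_{i,R}\le1$ and $\sum_jr_j\le R$, then at $\eta\one+r$,
\begin{equation}\label{basic}
\sum_j\partial_j\Phi_f\le1+\nu,\qquad \partial_j\Phi_f\le\frac2{\nu d},\qquad \Phi_f\le(1+2\nu)\eta .
\end{equation}
For the first bound take $\omega=\one$. For the second take $\omega=Ge_j$ and $r_j=0$, which is allowed because $\partial_j\Phi_f$ does not depend on $r_j$. The third follows for large $d$ from $\Phi_f\le\sum_j\zeta_j\partial_j\Phi_f$.

We show that \eqref{step} preserves the bounds
\begin{equation}\label{inv}
[H_i]_{i,R}\le b,\qquad [K_i]_{i,R}\le b',\qquad \|\im H_i\|\le(\tau+\nu)\iota\qquad\text{for all }i.
\end{equation}
They hold at $V=0$, because $[(Wz)_i]_{i,R}\le1+\nu$.

\medskip\noindent\emph{Step 1: composition.}
Suppose that, for all $j$ and all $r\ge0$ with $\sum_lr_l\le R'$,
\begin{equation}\label{picard}
[u_j]_{j,R'}\le b,\qquad \Phi_{u_j}(\eta\one+r)\le(1+2\nu)b\eta,\qquad \|\im u_j\|\le\iota .
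\end{equation}
Put $\sigma_j=L_0'(u_j)+z_jg'(u_j)$. The functions $L_k'$ are bounded and holomorphic on a fixed strip. For small $\eta$ and $\varrho$, the values of $\sigma_j$ therefore lie within $(\kappa+\nu)\iota\le\iota$ of $[0,1]$. Lemma \ref{chain} and Cauchy's estimates give
\[
\Phi_{\sigma_j}\preceq\Psi_j\equiv\zeta_j\Theta_1(\Phi_{u_j})+\Theta_0(\Phi_{u_j}).
\]
Here $\Theta_0$ and $\Theta_1$ have nonnegative coefficients and $\Theta_0(0)=0$. On $[0,2b\eta]$ they satisfy $\Theta_0'\le\kappa+\nu$, $\Theta_1\le\tau+\nu$ and $\Theta_1'\le C_1$, with $C_1$ independent of $\eta$. Take $C_1\eta\le\nu$. At $\eta\one+r$, \eqref{nu} and \eqref{picard} give
\begin{equation}\label{Psi}
\begin{aligned}
\iota+\Psi_j&\le c\eta+(\tau+\nu)r_j,\\
\omega'\nabla\Psi_j&\le(\tau+\nu)\omega_j+(\kappa+2\nu+C_1r_j)\,b\,(\omega_j+s).
\end{aligned}
\end{equation}

For any multilinear $f$, Taylor expansion gives $|\partial_Sf|\le\partial_S\Phi_f(\iota\one)$ within distance $\iota$ of the cube. So Lemma \ref{chain} gives $\Phi_{f(\sigma)}\preceq\Phi_f(\iota\one+\Psi)$.

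Now let $f$ be free of $z_i$, with $[f]_{i,R}\le1$. Note that $(\tau+\nu)R'\le R$. Differentiating the last domination, and using \eqref{basic} and \eqref{Psi}, we get
\[
\omega'\nabla\Phi_{f(\sigma)}\le c\big(\omega_i+(\tau+\nu)s\big)+(1+\nu)(\kappa+2\nu)bs+\frac{2C_1b}{\nu d}\sum_jr_j(\omega_j+s).
\]
The last sum is at most $3Rs/\nu$, so the last term is at most $\nu s$ for large $d$. By \eqref{nu}, the right side is at most $c(\omega_i+s)$. Thus, for every $f$ free of $z_i$ and for $\sum_jr_j\le R'$,
\begin{equation}\label{comp}
[f(\sigma)]_{i,R'}\le c\,[f]_{i,R},\qquad \Phi_{f(\sigma)}(\eta\one+r)\le(1+2\nu)\eta\,[f]_{i,R}.
\end{equation}

\medskip\noindent\emph{Step 2: the stage game.}
Assume \eqref{inv}. By \eqref{comp}, the map $u\mapsto(\beta_i+H_i(\sigma))_i$ preserves the first two bounds in \eqref{picard}. By \eqref{basic}, $H_i$ is $(1+\nu)b$-Lipschitz in the maximum norm within distance $\iota$ of the cube. The new imaginary part is therefore at most
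\[
\varrho+(\tau+\nu)\iota+(1+\nu)b(\kappa+\nu)\iota\le\iota .
\]
The map is also a contraction, with modulus $(1+\nu)b(\kappa+\nu)<1$. Iterating from $u=0$ gives a solution of the first two equations in \eqref{step}. It satisfies \eqref{picard} and inherits holomorphic dependence on the parameters from $H$. For real data it is the unique real solution, and it is continuous in $V$.

\medskip\noindent\emph{Step 3: the update.}
Put $V_i^k=K_i(\sigma)+L_k(u_i)$. Then
\begin{equation}\label{AB}
A_i^+=V_i^0\big|_{z_i=0},\qquad B_i^+=g(u_i)\big|_{z_i=0}+\partial_iV_i^1 .
\end{equation}
Lemma \ref{chain} and \eqref{comp} give
\[
[g(u_i)]_{i,R'}\le(\tau+\nu)b,\qquad [V_i^k]_{i,R'}\le cb'+2b\le b',\qquad \Phi_{V_i^1}(\eta\one+Re_i)\le(2b'+4b)\eta .
\]
For any $f$ and $t>0$, we have $t(\|\partial_if\|+\Phi_{\partial_if}(\zeta))\preceq\Phi_f(\zeta+te_i)$. Taking $t=\nu R$ and then $t=R$ gives
\[
[\partial_iV_i^1]_{i,R}\le\frac{2b'}{\nu R},\qquad \|\partial_iV_i^1\|\le\frac{(2b'+4b)\eta}{R}.
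\]
Fixing a coordinate does not increase $\Phi$. For large $R$ and small $\varrho$, \eqref{nu} therefore gives $[H_i^+]_{i,R}\le b$. Next, $[K_i^+]_{i,R}\le2M+2+cb'+2b=b'$. Finally, $\|\im g(u_i)\|\le(\tau+\nu/2)\iota$ for small $\eta$ and $\varrho$, so
\[
\|\im H_i^+\|\le\varrho+(\tau+\nu/2)\iota+\|\partial_iV_i^1\|\le(\tau+\nu)\iota .
\]
This proves that \eqref{inv} is preserved.

\medskip\noindent\emph{Step 4: Lemma \ref{analytic}.}
The probability $\mu_{it}^T$ is obtained from $f(z)=z_i$ by $t$ substitutions $f\mapsto f(\sigma)$, each holomorphic in the parameters. For every $f$, \eqref{Psi} with $r=0$ and Taylor expansion give
\[
\Phi_{f(\sigma)}(\eta\one)\le\Phi_f(c\eta\one)\le c\,\Phi_f(\eta\one),\qquad \|f(\sigma)\|\le\|f\|+\Phi_f(\eta\one).
\]
Hence $|\mu_{it}^T|\le1+\eta/\nu$.

\medskip\noindent\emph{Step 5: Lemma \ref{regular}.}
For real parameters, the Bellman equation gives $\|V_i^+\|\le C_2+\delta\|V_i\|$ for a constant $C_2$. The real $V$ that satisfy \eqref{inv} and $\|V_i\|\le C_2/(1-\delta)$ form a nonempty compact convex set. It is mapped continuously into itself, so Brouwer's theorem gives a fixed point.

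Part (a) follows from \eqref{inv} and \eqref{picard} with $r=0$. Taking also $\omega=Ge_j$ gives
\[
\|\partial_jf\|+\eta\sum_l\|\partial_l\partial_jf\|\le b'G_{ij}\qquad\text{for }f\in\{u_i^*,H_i,K_i\}.
\]
This is (b) for $j\ne i$. The functions $H_i$ and $K_i$ are free of $z_i$, and changing $z_i$ moves each $\sigma_j^*$, $j\ne i$, by at most $C/d$. Hence $\|\partial_iu_i^*\|$ and $\|\partial_iV_i^k\|$ are at most $C/d$. This completes (b) and, by \eqref{AB}, proves (c). \qed

\end{document}
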